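# RS-Pin: Polynomial-Time Correlated Sampling of Hidden Markov Models and Fixed-Seed Edit Distance Certificates via Multiscale Pinning

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized deletion certifies robustness in edit distance because its outputs on two nearby inputs can be coupled. The known coupling is built from both inputs. We show that a nearly optimal coupling can be computed from one input and a shared seed, and that this holds for every hidden Markov model (HMM).

Our sampler, RS-Pin, draws exactly from a given HMM. On two HMMs at total variation distance $d$, with unrelated hidden states, its outputs differ with probability at most $2d/(1+d)+\varepsilon\sqrt d+\delta$. Over unrestricted alphabets the first term cannot be improved, even with unlimited computation. For fixed $\varepsilon$, the expected number of real arithmetic operations is polynomial in the sequence length, number of states, alphabet size and $1/\delta$. The main tool is a random schedule that reveals $n$ positions in $O(\log n)$ rounds and satisfies a pinning inequality at all scales simultaneously.

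As a case study, we derandomize the RS-Del mechanism on inputs of bounded length. With high probability over one public seed, the resulting mechanism has polynomial support and keeps the Neyman–Pearson certificates of RS-Del up to any fixed additive error, for all inputs and all base classifiers at once.

## 1 Introduction

Randomized smoothing classifies an input by voting over random perturbations of it [1, 2]. Huang et al. [3] extended the method to edit distance with RS-Del, which deletes each symbol independently. Their proof matches deletion patterns of two inputs along a longest common subsequence. It applies to every base classifier, and their threat model allows the adversary to know the source of randomness.

The classifier certified by this argument averages over exponentially many subsequences, so it is estimated with fresh random samples. One would prefer to publish a seed and evaluate a small weighted vote exactly, while keeping a certificate that holds for every base classifier. The small sets of subsequences chosen for nearby inputs must then overlap, although each is computed without seeing the other input. Sharing deletion masks does not ensure this, since one insertion shifts every later position.

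The underlying problem is *correlated sampling*. Two parties hold distributions $P$ and $Q$, share a seed, and must sample without communicating so that their outputs usually agree. If $d$ is the total variation distance, disagreement $2d/(1+d)$ is achievable [4–6] and is optimal in the worst case [7]. The classical algorithms take time exponential in the sequence length.

Coupling one symbol at a time is efficient but can lose everything. If $P$ is uniform on $\{0,1\}^n$ and $Q$ has independent bits of bias $n^{-3/4}$, then $d\to0$, while coupling the coordinates independently gives disagreement tending to one. The output of RS-Del is a hidden Markov model, so one could try to couple hidden states. However, two HMMs with nearly equal output laws need not have comparable states.

In this paper we give a polynomial-time solution for all HMMs. More generally, it applies to distributions of bounded rank with an oracle for marginal probabilities. Running times count real arithmetic operations and oracle calls.

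- **Correlated sampling (Theorem 7).** We sample exactly, with disagreement at most $2d/(1+d)+\varepsilon H+\delta$, where $H\le\sqrt d$ is the Hellinger distance. The expected time is polynomial in the model size and $1/\delta$, even for $\varepsilon=1/\sqrt{\log n}$.
- **Sparse surrogates (Theorem 6).** In the same time, we replace each distribution by a random one of polynomial support. In expectation, this nearly preserves the distribution and barely increases any hockey-stick divergence between two distributions.
- **Fixed-seed certificates (Theorem 8 and Corollary 9).** For inputs of bounded length, almost every seed makes RS-Del exactly computable in polynomial time, at any fixed additive loss in its certificates. The inputs and the base classifier may be chosen after the seed.

The algorithm merges short weighted lists of partial sequences along a tree. Its stability is governed by the sum, over all nodes, of the squared changes in their log marginal probabilities. For an HMM this sum can be huge, because a single latent variable may affect every block. We overcome this with a *multiscale pinning* schedule. After conditioning on earlier rounds of the schedule, each level of the tree contributes only $O(H^2)$ in expectation, for every pair of distributions.

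## 2 Preliminaries

**Sequence models.** Let $P$ be a distribution on $\Sigma^n$, with $\Sigma$ finite. By padding, assume $n=2^L\ge2$. For $S\subseteq[n]$, write $P(z_S)$ for a marginal probability. A *marginal oracle* returns $P(z_S)$ given $S$ and $z_S$. We say $P$ has *rank at most $R$* if, for every $t$, the matrix $\big(P(z_{\le t},z_{>t})\big)$ indexed by prefixes and suffixes has rank at most $R$.

An HMM with $R$ states draws a symbol and its next state from a law that depends on the current state and position. Prefix and suffix are independent given the state between them, so the rank is at most $R$. The forward algorithm implements the marginal oracle in polynomial time.

**Divergences.** For $\gamma\ge0$, let
$$
D_\gamma(P\|Q)=\sum_z\big(P(z)-\gamma Q(z)\big)_+,\qquad H^2(P,Q)=1-\sum_z\sqrt{P(z)Q(z)}.
$$
Then $D_1$ is the total variation distance and $H^2\le D_1$. Logarithms are natural unless marked otherwise.

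**Robustness certification.** A smoothing mechanism assigns a distribution $P_x$ to each input $x$. For $f:\Sigma^n\to[0,1]$, write $Pf$ for its mean under $P$. If $f$ indicates that the base classifier returns a given class, $P_xf$ is the confidence in that class. The Neyman–Pearson bound on the confidence at another input $x'$ is
$$
\mathrm{NP}_{x,x'}(\mu)=\min\{P_{x'}f:\ 0\le f\le1,\ P_xf\ge\mu\},\qquad \mu\le1.
$$
Linear programming duality gives (compare [8])
$$
\mathrm{NP}_{x,x'}(\mu)=\max\Big\{0,\ \sup_{\gamma>0}\frac{\mu-D_\gamma(P_x\|P_{x'})}{\gamma}\Big\}.\tag{1}
$$

**Computational model.** We count oracle calls, uniform random draws and elementary operations on real numbers. All parties use the same parameters $n,\Sigma,R$ and $\varepsilon,\delta\in(0,1]$. Appendix B treats finite precision.

## 3 RS-Pin: Sampling by multiscale pinning

RS-Pin has three parts: a schedule, a tree built from the schedule, and a thinning step applied at each node. Its parameters are
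$$
M=4L+6,\qquad V=2n(M+1),\qquad \sigma=66\sqrt{L+1}/\varepsilon,\qquad \zeta=\delta/3,
$$
$$
\Gamma=4V^2R/\zeta,\qquad \theta=\Gamma^{-2},\qquad \beta=\theta e^{-\sigma},\qquad K=\lceil\Gamma/\beta\rceil.
$$

### 3.1 Pinning schedule

A dyadic interval $u\subseteq[n]$ has height $h(u)=\log_2|u|$. Draw a uniform phase $s_h\in[0,1)$ for each height and a mean-one exponential variable $E_u$ for each dyadic interval, all independently. Set
$$
G_u=\lfloor E_u+s_{h(u)}\rfloor,\qquad T_i=\sum_{u\ni i}G_u.
$$
Redraw until $\max_iT_i\le M$. Positions are sampled in rounds $k=M,M-1,\dots,0$. The *old* and *new* positions of round $k$ are
$$
O_k=\{i:T_i>k\},\qquad N_k=\{i:T_i=k\}.
$$
The schedule is part of the shared seed and does not depend on $P$.

### 3.2 Merge tree

The tree has $V$ nodes of two kinds. Each node $v$ has a set of positions, called its *scope*, and a probability $\omega_v(z)$.

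| Node | Children | Scope | $\omega_v(z)$ |
|---|---|---|---|
| Block node $(k,u)$ | $(k,u')$ for the two halves $u'$ of $u$, if $h(u)>0$ | $N_k\cap u$ | $P(z_{N_k\cap u}\mid z_{O_k})$ |
| Spine node $\langle k\rangle$ | $(k,[n])$, and $\langle k+1\rangle$ if $k<M$ | $O_k\cup N_k$ | $P(z_{O_k\cup N_k})$ |

Empty scopes are allowed. The root is $\langle0\rangle$, its scope is $[n]$, and the depth is $M+L+1\le7(L+1)$. Write $w\preceq v$ if $w$ lies in the subtree of $v$, and $|v|$ for the number of nodes in that subtree. Define
$$
\rho_v(z)=\omega_v(z)\Big/\prod_{w\text{ child of }v}\omega_w(z).
$$
At leaves $\rho_v\le1$, and at spine nodes $\rho_v=1$.

### 3.3 Smooth thinning

Let $\psi(t)=\sqrt{2/\sigma}\,\sin(\pi t/\sigma)$ on $[0,\sigma]$, and $\psi=0$ elsewhere. For $b>0$ and $\xi\ge0$, put
$$
c(b)=\max\{0,\log(\beta/b)\},\qquad \kappa(b,\xi)=e^{\xi}\,\psi\big(\xi-c(b)\big)^2.
$$
Thinning replaces a weight $b$ by $b\,\kappa(b,\xi)$, where $\xi$ is a mean-one exponential variable. Since $\int\psi^2=1$ and $\psi^2\le1$,
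$$
\mathbb E\,\kappa(b,\xi)=1,\qquad \Pr[\kappa(b,\xi)>0]\le b/\beta,\qquad b\le\beta\ \Rightarrow\ b\,\kappa(b,\xi)\le\theta.\tag{2}
$$

A *candidate* $y$ at $v$ consists of an assignment to the scope of $v$ and a tag in $[K]$ for each $w\preceq v$. Tags split large weights into small ones. The seed supplies mean-one exponential variables $\xi_{v,y}$. For each $v$ these are pairwise independent, and the families belonging to different nodes are independent.

Each node builds a weighted list of candidates as follows.

1. Form every combination of one entry from each child's list. At a leaf, form every assignment to its scope. Discard assignments with $\omega_v=0$.
2. Append each possible tag. Give the resulting candidate $y$ the preliminary weight $b_v(y)=K^{-1}\rho_v\prod_wW_w$, where the $W_w$ are the weights of the chosen entries.
3. Set $a_v(y)=\kappa(b_v(y),\xi_{v,y})$ and $W_v(y)=b_v(y)a_v(y)$. Keep $y$ if $W_v(y)>0$.

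The block nodes of round $k<M$ are run separately for each entry at $\langle k+1\rangle$, which supplies the *context* $z_{O_k}$. At $\langle k\rangle$, that entry is combined only with the list computed in its own context. Round $M$ is run once, with the empty context.

Let $W^P(z)$ be the total weight of the root entries with assignment $z$, and let $Z=\sum_zW^P(z)$. The output is the *surrogate* $\widehat P=W^P/Z$.

### 3.4 Practical considerations

**Seed length.** Encode candidates as strings of $\ell=O(n\log|\Sigma|+V\log K)$ bits. With independent uniform coefficients $\lambda_{v,j}\in[0,1)$, define
$$
e^{-\xi_{v,y}}=\Big(\lambda_{v,0}+\sum_{j=1}^{\ell}\lambda_{v,j}y_j\Big)\bmod1.\tag{3}
$$
An integer matrix of full row rank maps the uniform law on a torus to the uniform law on a torus. Hence these variables have the required independence.

**Time limit.** The algorithm aborts if it would form more than $B=\lceil VK|\Sigma|\beta^{-3}/\zeta\rceil$ candidates, counting discarded ones. If it aborts, or if $Z=0$, then $\widehat P$ is the point mass at the lexicographically first element of the support of $P$. In the analysis, $W^P$ and $Z$ always refer to the run without this limit.

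## 4 Coupling guarantee

Proofs for this section are in Appendix A.

### 4.1 Derivation outline

Fix a sequence $z$ with $P(z)>0$ and a full set of tags $\tau$. Set $a_v=1$ whenever $b_v=0$. Unrolling the recursion gives
$$
b_v=\omega_v(z)K^{-|v|}\prod_{w\prec v}a_w,\qquad W_v=\omega_v(z)K^{-|v|}A_v^P,\qquad A^P_v=\prod_{w\preceq v}a_w.\tag{4}
$$
By (2), $\mathbb EA_v^P=1$. Thus every list is an unbiased estimate of $\omega_v$, and $\mathbb EW^P=P$ for every schedule.

Two things remain to be shown. The multipliers $A^P$ and $A^Q$ at the root must be close when computed from the same seed (Section 4.2). The total weight $Z$ must be close to one (Section 4.3). Only the second step uses the rank.

### 4.2 Stability of the weights

The following lemma is the reason for the schedule.

**Lemma 1 (Multiscale pinning).** *Each draw of the schedule is accepted with probability at least $1-1/e$. For every nondecreasing set function $F$ on subsets of $[n]$ with $F(\emptyset)=0$, and every height $h$, the accepted schedule satisfies*
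$$
\mathbb E\sum_{k=0}^{M}\ \sum_{u:\,h(u)=h}\Big[F\big(O_k\cup(N_k\cap u)\big)-F(O_k)\Big]\le e\,F([n]).
$$

All increments in a round are measured from the same set $O_k$, so the sum does not telescope. For a fixed schedule it can be as large as $2^{L-h}F([n])$. No submodularity is assumed.

For $z$ in the support of both $P$ and $Q$, let $\Delta_v(z)=\log\big(\omega_v^P(z)/\omega_v^Q(z)\big)$.

**Lemma 2 (Stability of thinning).** *For every schedule, every $z$ with $P(z)Q(z)>0$, and every $\tau$,*
$$
\mathbb E\big(\sqrt{A^P}-\sqrt{A^Q}\big)^2\le\frac{2e\pi^2}{\sigma^2}\sum_v\Delta_v(z)^2.
$$

With a single round this bound would be useless. If $P$ and $Q$ are different distributions on $\{0^n,1^n\}$, all $2n-1$ block nodes have the same nonzero $\Delta_v$. Applying Lemma 1 to the squared Hellinger distance between marginals removes this repetition.

**Proposition 3.** *For any distributions $P,Q$ on $\Sigma^n$ and any $\gamma\ge0$,*
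$$
\mathbb E\sum_z\big(W^P(z)-\gamma W^Q(z)\big)_+\le D_\gamma(P\|Q)+\varepsilon\sqrt\gamma\,H(P,Q).
$$

### 4.3 Total weight and running time

Low rank limits the dependence between sibling blocks in every context.

**Lemma 4.** *If $P$ has rank at most $R$, then $\mathbb E_{z\sim P}[\rho_v(z)\mid z_{O_k}]\le R$ for every block node $v$ of round $k$.*

A direct error bound would lose a polynomial factor at each level of the tree. We avoid this loss by showing that the dependence between siblings multiplies only the *product* of their errors.

**Proposition 5.** *If $P$ has rank at most $R$, then for every schedule $\mathbb E|Z-1|\le\zeta$, and the algorithm aborts with probability at most $\zeta$.*

### 4.4 Main theorems

Let $\mathcal T$ denote a bound of the form
$$
\mathcal T=\mathrm{poly}(n,R,|\Sigma|,1/\delta)\cdot\exp\!\big(O(\sqrt{\log n}/\varepsilon)\big).
$$
The second factor is $n^{o(1)}$ for fixed $\varepsilon$, and is polynomial for $\varepsilon\ge1/\sqrt{\log n}$.

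**Theorem 6 (Sparse surrogates).** *Given the seed and a marginal oracle for a distribution $P$ of rank at most $R$, RS-Pin computes in time $\mathcal T$ a distribution $\widehat P$ on at most $\mathcal T$ points of the support of $P$. It satisfies $\|\mathbb E\widehat P-P\|_1\le\delta$. For any two such distributions, processed with the same seed, and any $\gamma\ge0$,*
$$
\mathbb E\,D_\gamma(\widehat P\|\widehat Q)\le D_\gamma(P\|Q)+\varepsilon\sqrt\gamma\,H(P,Q)+(1+\gamma)\delta.
$$

Classical correlated sampling is efficient on the surrogates. A rejection step then removes their small bias.

**Theorem 7 (Correlated sampling).** *There is an algorithm $\mathcal S$ that, given a marginal oracle for a distribution $P$ of rank at most $R$, runs in expected time $\mathcal T$ and outputs a sample with law exactly $P$. For any two such distributions at total variation distance $d$, runs with shared randomness satisfy*
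$$
\Pr[\mathcal S(P)\ne\mathcal S(Q)]\le\frac{2d}{1+d}+\varepsilon H(P,Q)+\delta.
$$
*In particular, this holds for all HMMs with at most $R$ states.*

## 5 Case study: fixed-seed edit distance certificates

**A general derandomization.** Let $\mathcal X$ be a finite input space. Suppose each $P_x$ has rank at most $R$ and a marginal oracle. For $\varepsilon,\alpha\in(0,1)$, draw
$$
J=\Big\lceil 8\varepsilon^{-2}\log\frac{5|\mathcal X|^2}{\varepsilon^2\alpha}\Big\rceil
$$
independent seeds for Theorem 6, with parameters $(\varepsilon/2,\varepsilon/4)$ in place of $(\varepsilon,\delta)$. Together they form the public seed. Let $\widetilde P_x$ be the average of the $J$ surrogates of $P_x$. Once the seed is fixed, $\widetilde P_x$ is an explicit weighted list that depends deterministically on $x$.

**Theorem 8 (Fixed-seed certificates).** *With probability at least $1-\alpha$ over the public seed, the following hold simultaneously for all $x,x'\in\mathcal X$, all $\gamma\ge0$ and all $f:\Sigma^n\to[0,1]$:*
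$$
D_\gamma(\widetilde P_x\|\widetilde P_{x'})\le D_\gamma(P_x\|P_{x'})+\varepsilon(1+\gamma),\tag{5}
$$
$$
\widetilde P_{x'}f\ge\mathrm{NP}_{x,x'}\big(\widetilde P_xf-\varepsilon\big)-\varepsilon.\tag{6}
$$
*Moreover, for each $f$ chosen independently of the seed, with probability at least $1-\alpha$ we have $|\widetilde P_xf-P_xf|\le\varepsilon$ for all $x\in\mathcal X$.*

An existing base classifier therefore keeps its confidences up to $\varepsilon$. The certificate (6) remains valid if that classifier is later retrained with knowledge of the seed.

**Randomized deletion.** Let $\mathcal X$ be the set of strings of length at most $n$ over an alphabet $\Omega$. RS-Del deletes each symbol independently with probability $p$. Pad its output to length $n$ with a new symbol $\bot$.

This is an HMM with at most $n+2$ states. The state is either the index of the last retained symbol, initially $0$, or an absorbing end state. From state $i$ the model moves to $j\in\{i+1,\dots,|x|\}$ and emits $x_j$ with probability $p^{j-i-1}(1-p)$. With the remaining probability $p^{|x|-i}$ it moves to the end state and emits $\bot$ from then on.

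**Corollary 9 (Derandomized RS-Del).** *Fix $\varepsilon\in(0,1)$. Given the public seed, the weighted list $\widetilde P_x$ of subsequences of $x$ is computable in time $\mathrm{poly}(n,|\Omega|,\log(1/\alpha))$. With probability at least $1-\alpha$ over the seed, (5) and (6) hold. On this event, for every $f$ and all $x,x'$ of length at most $n$ and Levenshtein distance at most $r$,*
$$
\widetilde P_{x'}f\ge\widetilde P_xf-1+p^r-2\varepsilon.
$$

Without the term $2\varepsilon$, the last inequality is the Levenshtein certificate of [3]. Here the confidence is a finite sum that is evaluated exactly. A class with confidence $\mu$ keeps a strict majority on all inputs in $\mathcal X$ within distance $r$ whenever $\mu-1+p^r-2\varepsilon>1/2$. By (6), any sharper certificate for RS-Del that is valid for all randomized base classifiers transfers as well, without a change to the algorithm.

## 6 Related work

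Correlated sampling goes back to Broder [4], Kleinberg and Tardos [5] and Holenstein [6]. Bavarian et al. [7] proved that $2d/(1+d)$ is optimal as the universe grows. We use the version based on exponential clocks, analyzed by Angel and Spinka [9] and Daliri et al. [10]. The latter apply it to language models one token at a time. Bun et al. [11] use correlated sampling to convert private algorithms into replicable ones, and give cryptographic evidence that the conversion cannot be efficient in general. We know of no published polynomial-time algorithm with the guarantee of Theorem 7 for HMMs or for the deletion channel.

Levine and Feizi [12] derandomize smoothing for the $\ell_1$ norm by coupling coordinates. Their certificate holds for every seed, while ours holds for most seeds. Ahmadi et al. [13] derandomize a given robust classifier by fixing many samples of its randomness. An argument of that kind yields the last sentence of Theorem 8. It does not yield (5) or (6), which cover all base classifiers with one seed. For edit distance, Abad Rocamora et al. [14] obtain deterministic certificates by bounding the Lipschitz constant of convolutional classifiers.

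Several of our ingredients have precedents. Merging weighted lists along a tree is divide-and-conquer sequential Monte Carlo [15]. Unbiased thinning is a smoothed form of threshold and priority sampling [16]. The sine-squared window comes from the rounding schemes of Kindler et al. [17]. Conditioning on random coordinates to reduce correlations is the pinning method of Montanari [18] and Raghavendra and Tan [19], which Anari et al. [20] use for parallel sampling with marginal oracles. Lemma 1 adapts the telescoping idea behind pinning to whole blocks, at every scale, under a single schedule.

## 7 Conclusion

We have shown that hidden Markov models admit polynomial-time correlated sampling within a small additive error of the optimal worst-case bound. Consequently, on inputs of bounded length, RS-Del can be replaced by a weighted vote of polynomial size whose certificates do not depend on the base classifier.

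**Broader impact and limitations.** The results are theoretical. The polynomials and constants are far too large for deployment, and we report no experiments. A random public seed is good with high probability, but we give no efficient test for this. When $d$ is very small, the additive terms in Theorem 7 can exceed $2d$. Whether disagreement $O(d)$ is achievable in polynomial time for all pairs of HMMs is left open.

## A Proofs for Sections 4 and 5

We use the following inequality twice. For $x,y>0$,
$$
\sqrt{xy}\,\log^2(x/y)\le4(\sqrt x-\sqrt y)^2.\tag{7}
$$
It holds because $(\sqrt x-\sqrt y)^2=4\sqrt{xy}\,\sinh^2\big(\tfrac14\log(x/y)\big)$.

### A.1 Proof of Lemma 1

First consider a single draw, without rejection. Each $T_i$ is at most $L+1$ plus a sum of $L+1$ independent exponential variables, so $\mathbb Ee^{T_i/2}\le(2\sqrt e)^{L+1}$. Therefore
$$
\Pr[\max_iT_i>M]\le2^L(2\sqrt e)^{L+1}e^{-M/2}\le e^{2(L+1)-M/2}=1/e.
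$$

Fix $h$ and condition on all $G_w$ with $h(w)\ne h$. A vector $g$ of nonnegative integers, indexed by the intervals of height $h$, then determines sets $O_k(g)$ and $N_k(g)$. Define the finite sum
$$
\Phi(g)=\sum_{k\ge0}F(O_k(g)).
$$
Increasing $g_u$ by one replaces each $O_k$ by $O_k\cup(N_k\cap u)$. It therefore increases $\Phi$ by
$$
I_u(g)=\sum_{k\ge0}\big[F(O_k\cup(N_k\cap u))-F(O_k)\big]\ge0.
$$
Increasing every coordinate of $g$ by one increases every $T_i$ by one. This shifts the sequence $(O_k)$ and makes $O_0=[n]$, so it increases $\Phi$ by exactly $F([n])$.

Let $G(s)=(\lfloor E_u+s\rfloor)_{h(u)=h}$. As $s$ runs from $0$ to $1$, each coordinate increases once, almost surely at distinct times. Coordinate $u$ moves from $j$ to $j+1$ at time $s$ exactly when $E_u=j+1-s$. Sum the jumps of $\Phi$ and take expectations. Since $E_u$ is independent of the other coordinates $G_{-u}(s)$, we obtain
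$$
F([n])=\sum_u\sum_{j\ge0}\int_0^1e^{-(j+1-s)}\,\mathbb E\,I_u\big(j,G_{-u}(s)\big)\,ds.
$$
On the other hand,
$$
\Pr[G_u(s)=j]\le\int_{j-s}^{j+1-s}e^{-t}\,dt=(e-1)\,e^{-(j+1-s)}.
$$
It follows that
$$
\int_0^1\sum_u\mathbb E\,I_u(G(s))\,ds\le(e-1)F([n]).
$$
Because $s_h$ is uniform, the left side is the expected sum of increments for a single draw. This sum is nonnegative, so conditioning on acceptance multiplies its expectation by at most $e/(e-1)$. ∎

### A.2 Proof of Lemma 2

For fixed $(z,\tau)$, each node $v$ uses one variable $\xi_v$, and these are independent. Put
$$
C_v^P=\prod_{w\prec v}a_w^P,\qquad d_v=\mathbb E\Big(\sqrt{A_v^P}-\sqrt{A_v^Q}\Big)^2,\qquad d_v^-=\mathbb E\Big(\sqrt{C_v^P}-\sqrt{C_v^Q}\Big)^2.
$$
All these products have mean one, so $1-d_v/2=\mathbb E\sqrt{A_v^PA_v^Q}\in[0,1]$, and likewise for $d_v^-$. The children of $v$ use disjoint sets of variables. With $w$ ranging over the children, this gives $1-d_v^-/2=\prod_w(1-d_w/2)$, and hence $d_v^-\le\sum_wd_w$.

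Condition on the variables below $v$, and suppose $C_v^PC_v^Q>0$. Let $t=c(b_v^P)-c(b_v^Q)$. The function $c$ is 1-Lipschitz in $\log b$, so (4) gives
$$
|t|\le|\Delta_v|+\big|\log(C_v^P/C_v^Q)\big|.
$$
Since $\psi$ is absolutely continuous on $\mathbb R$ and $\|\psi'\|_2=\pi/\sigma$,
$$
\mathbb E_{\xi_v}\sqrt{a_v^Pa_v^Q}=1-\tfrac12\|\psi-\psi(\cdot+t)\|_2^2\ge1-\frac{\pi^2t^2}{2\sigma^2}.
$$
Multiply by $\sqrt{C_v^PC_v^Q}$ and take expectations. Outcomes with $C_v^PC_v^Q=0$ contribute nothing. Using (7),
$$
d_v\le d_v^-+\frac{\pi^2}{\sigma^2}\,\mathbb E\Big[\sqrt{C_v^PC_v^Q}\;t^2\Big]\le\Big(1+\frac{8\pi^2}{\sigma^2}\Big)d_v^-+\frac{2\pi^2}{\sigma^2}\Delta_v^2.
$$
The depth is at most $7(L+1)\le\sigma^2/(8\pi^2)$. Unrolling the recursion therefore multiplies each term $2\pi^2\Delta_v^2/\sigma^2$ by at most $e$. ∎

### A.3 Proof of Proposition 3

Let $F(S)=1-\sum_{z_S}\sqrt{P(z_S)Q(z_S)}$. For disjoint sets $O$ and $S$,
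$$
F(O\cup S)-F(O)=\frac12\sum_{z_O}\sqrt{P(z_O)Q(z_O)}\sum_{z_S}\Big(\sqrt{P(z_S\mid z_O)}-\sqrt{Q(z_S\mid z_O)}\Big)^2.
$$
Thus $F$ is nondecreasing, with $F(\emptyset)=0$ and $F([n])=H^2$. Sum out the coordinates outside $O\cup S$ by Cauchy–Schwarz, and apply (7). This gives
$$
\sum_z\sqrt{P(z)Q(z)}\,\log^2\frac{P(z_S\mid z_O)}{Q(z_S\mid z_O)}\le8\big[F(O\cup S)-F(O)\big],
$$
where the sum is over the common support.

For a spine node, take $O=\emptyset$, so that the right side is at most $8H^2$. For the block nodes, apply Lemma 1 at each height. Averaging over the schedule,
$$
\mathbb E\sum_z\sqrt{P(z)Q(z)}\sum_v\Delta_v(z)^2\le8\big(M+1+e(L+1)\big)H^2\le80(L+1)H^2.
$$

Since $A^P$ and $A^Q$ have mean one, Cauchy–Schwarz gives
$$
\mathbb E(A^P-A^Q)_+=\tfrac12\mathbb E|A^P-A^Q|\le\Big(\mathbb E\big(\sqrt{A^P}-\sqrt{A^Q}\big)^2\Big)^{1/2}.
$$
Now let the expectation also include a uniform choice of $\tau$. Lemma 2, Cauchy–Schwarz and $\sum_z\sqrt{P(z)Q(z)}\le1$ yield
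$$
\sum_z\sqrt{P(z)Q(z)}\;\mathbb E(A^P-A^Q)_+\le\frac{\sqrt{160e\pi^2(L+1)}}{\sigma}\,H\le\varepsilon H.\tag{8}
$$

For $z$ in the common support, let $m=\min\{P(z),\gamma Q(z)\}\le\sqrt{\gamma P(z)Q(z)}$. Then
$$
\big(P(z)A^P-\gamma Q(z)A^Q\big)_+\le\big(P(z)-\gamma Q(z)\big)_+A^P+m\,(A^P-A^Q)_+.
$$
By (4), $W^P(z)$ is the average of $P(z)A^P$ over $\tau$. Use convexity of $(\cdot)_+$, take expectations, and sum using (8). Each $z$ outside the common support contributes exactly $(P(z)-\gamma Q(z))_+$, by unbiasedness. ∎

### A.4 Proof of Lemma 4

The claim is immediate at a leaf. Otherwise, fix a context and let $\omega(x,x')$ be the conditional joint law on the scopes of the two children, with marginals $\omega_1$ and $\omega_2$. Up to a scalar, this matrix is obtained from the prefix–suffix matrix at the midpoint of the interval by selecting and summing rows and columns. Its rank is therefore at most $R$.

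The matrix with entries $\omega(x,x')/\sqrt{\omega_1(x)\omega_2(x')}$ has the same rank, and has operator norm at most one by Cauchy–Schwarz. Its squared Frobenius norm is therefore at most $R$. This squared norm is the conditional mean of $\rho_v$. ∎

### A.5 Proof of Proposition 5

Call an assignment at $v$, together with its context, *tame* if $\rho_w\le\Gamma$ for all $w\preceq v$. Induction using (2) shows that every tame candidate satisfies
$$
b_v\le\Gamma/K\le\beta,\qquad W_v\le\theta\le1.
$$
Consequently, given the seeds of the nodes below $v$, a tame candidate has
$$
\operatorname{Var}W_v\le\theta\,\mathbb EW_v=\theta\,b_v.\tag{9}
$$

**One round.** Fix a round $k$ and a context $o$. For a block node $v$, let $X_v(x)$ be the total weight of its entries with assignment $x$ if $x$ is tame, and zero otherwise. Then $0\le\mathbb EX_v\le\omega_v$. We claim that for every real function $f$,
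$$
\operatorname{Var}\langle X_v,f\rangle\le\nu_v\|f\|^2,\qquad\text{where }\|f\|^2=\sum_x\omega_v(x)f(x)^2\text{ and }1+\Gamma\nu_v=(1+\Gamma\theta)^{|v|}.\tag{10}
$$

By (9) and pairwise independence, thinning at $v$ adds at most $\theta\|f\|^2$ to the variance. This proves (10) at leaves, where the preliminary weights are deterministic.

At an internal node, index the children by $1$ and $2$. The sum before thinning is
$$
Y=\sum_{x,x'}X_1(x)X_2(x')\,g(x,x'),\qquad g=\rho_v\,\mathbf 1[\rho_v\le\Gamma]\,f.
$$
The vectors $X_1$ and $X_2$ are independent. Writing $m_i$ for their means and $\Lambda_i$ for their covariance matrices,
$$
\operatorname{Var}Y=\operatorname{Var}\langle X_1,gm_2\rangle+\operatorname{Var}\langle X_2,g^{\mathsf T}m_1\rangle+\langle g,(\Lambda_1\otimes\Lambda_2)g\rangle.
$$
Since $m_2\le\omega_2$, we have $|(gm_2)(x)|\le\mathbb E_{\omega_v}\big[\,|f|\mid x\big]$. By induction and Jensen's inequality, the first term is at most $\nu_1\|f\|^2$. Similarly, the second is at most $\nu_2\|f\|^2$. Induction also gives $\Lambda_i\le\nu_i\operatorname{diag}(\omega_i)$ in the positive semidefinite order, so the third term is at most
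$$
\nu_1\nu_2\sum_{x,x'}\omega_1(x)\omega_2(x')g(x,x')^2\le\Gamma\nu_1\nu_2\|f\|^2.
$$
The inequality $\nu_1+\nu_2+\Gamma\nu_1\nu_2+\theta\le\nu_v$ completes the proof of (10).

At $v=(k,[n])$ we have $|v|<2n$ and $2n\Gamma\theta\le1$, so $\nu_v\le4n\theta$. By Lemma 4 and Markov's inequality, the assignments that are not tame have conditional probability at most $nR/\Gamma$. That probability is also their expected total weight. Taking $f=1$ in (10), the total weight $Y_k(o)$ at $(k,[n])$ satisfies
$$
\mathbb E|Y_k(o)-1|\le2\sqrt{n\theta}+2nR/\Gamma.\tag{11}
$$

**The spine.** Let $Z_k^-$ and $Z_k$ be the total weights at $\langle k\rangle$ before and after thinning. Regard $\langle M+1\rangle$ as holding one empty entry of weight $Z_{M+1}=1$. Then
$$
Z_k^-=\sum_yW_{\langle k+1\rangle}(y)\,Y_k(o_y),
$$
where $o_y$ is the assignment in $y$. The weights at $\langle k+1\rangle$ have expected total one and are independent of the seeds of round $k$. Hence the right side of (11) also bounds $\mathbb E|Z_k^--Z_{k+1}|$.

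By (9), thinning the tame candidates at $\langle k\rangle$ changes their total weight by at most $\sqrt\theta$ in $L^1$. The other candidates have expected total weight at most $VR/\Gamma$, both before and after thinning. Thus $\mathbb E|Z_k-Z_k^-|\le\sqrt\theta+2VR/\Gamma$. Summing over the rounds,
$$
\mathbb E|Z-1|\le(M+1)\big(3\sqrt{n\theta}+4VR/\Gamma\big)\le2V\sqrt\theta+2V^2R/\Gamma\le\zeta.
$$

**Cost.** In a given context, the preliminary weights at a node have expected total one. By (2), its list has expected size at most $1/\beta$. Sibling block lists are independent, and the seeds of a round are independent of its list of contexts. Each node therefore forms at most $K|\Sigma|\beta^{-3}$ candidates in expectation, over all its contexts. Sum over the $V$ nodes and apply Markov's inequality. ∎

### A.6 Proof of Theorem 6

At most $B$ candidates are processed, each in time polynomial in $\ell$. This gives the bounds on time and support size.

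If the algorithm does not abort, then $\|\widehat P-W^P\|_1=|Z-1|$, including when $Z=0$. If it aborts, this norm is at most $1+Z\le|Z-1|+2$. By Proposition 5,
$$
\mathbb E\|\widehat P-W^P\|_1\le3\zeta=\delta.\tag{12}
$$
Since $\mathbb EW^P=P$, the bound on the bias follows. Finally,
$$
D_\gamma(\widehat P\|\widehat Q)\le\sum_z\big(W^P(z)-\gamma W^Q(z)\big)_++\|\widehat P-W^P\|_1+\gamma\|\widehat Q-W^Q\|_1.
$$
Apply Proposition 3 and (12). ∎

### A.7 Proof of Theorem 7

Run RS-Pin with parameters $(\varepsilon/2,\delta/6)$.

**Sampling the surrogate.** Attach a shared mean-one exponential clock $e_z$ to each sequence, and propose the $z$ that minimizes $e_z/\widehat P(z)$. Two runs inspect at most $2B$ clocks, so $2B$-wise independence suffices. It is obtained as in (3), by encoding $z$ as an integer and evaluating a polynomial of degree $2B-1$ with uniform coefficients modulo one.

Given the surrogates, the proposal has law $\widehat P$. Let $\hat d=D_1(\widehat P\|\widehat Q)$. Both runs propose a given $z$ in the common support with probability
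$$
\Big(\sum_{z'}\max\Big\{\frac{\widehat P(z')}{\widehat P(z)},\frac{\widehat Q(z')}{\widehat Q(z)}\Big\}\Big)^{-1}\ge\frac{\min\{\widehat P(z),\widehat Q(z)\}}{1+\hat d}.
$$
The proposals therefore differ with probability at most $2\hat d/(1+\hat d)$, as in [9, 10]. This function of $\hat d$ is increasing, concave and 2-Lipschitz. By Theorem 6, its mean is at most
$$
\frac{2d}{1+d}+\varepsilon H+\frac{2\delta}{3}.
$$

**Removing the bias.** Fix the schedule, and let $\lambda$ denote the coefficients in (3). Put $s(\lambda)=0$ if the run aborts, and $s(\lambda)=1/\max\{1,Z\}$ otherwise. Accept the proposal with probability $sZ$. The probability of outputting $z$ in this way is $\mathbb E[sW^P(z)]$. By Proposition 5, the rejection probability $q=1-\mathbb E[sZ]$ is at most $\delta/6$.

After a rejection, repeat the following trial with fresh randomness until it succeeds.

1. Draw $(z,\lambda')$ from the probability law $W^P_{\lambda'}(z)\Pr(d\lambda')$.
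2. Run the time-limited algorithm with $\lambda'$, and output $z$ with probability $1-s(\lambda')$.

Step 1 is efficient by (4). Draw $z\sim P$ using the oracle, and draw $\tau$ uniformly. Going up the tree, draw the variable $\xi_v$ of this candidate as $c(b_v)$ plus an independent variable of density $\psi^2$. Draw $\lambda'_{v,j}$ uniformly for $j\ge1$, and solve (3) for $\lambda'_{v,0}$.

A trial outputs $z$ with probability $\mathbb E[(1-s)W^P(z)]$, so it succeeds with probability $q$. The loop is also entered with probability $q$. Hence the expected number of trials is at most one, and the final output has law
$$
\mathbb E[sW^P]+\mathbb E[(1-s)W^P]=P.
$$
Rejections in the two runs add at most $\delta/3$ to the disagreement. ∎

### A.8 Proof of Theorem 8

Fix $x,x'$ and $\gamma$. Since $\sqrt\gamma\le(1+\gamma)/2$ and $H\le1$, Theorem 6 bounds the expected divergence of each pair of surrogates by
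$$
D_\gamma(P_x\|P_{x'})+\varepsilon(1+\gamma)/2.
$$
These $J$ divergences are independent and lie in $[0,1]$. By Hoeffding's inequality, their average exceeds its mean by more than $\varepsilon/4$ with probability at most $e^{-J\varepsilon^2/8}$. By joint convexity, the average bounds $D_\gamma(\widetilde P_x\|\widetilde P_{x'})$.

Take a union bound over $x,x'$ and the at most $5/\varepsilon^2$ multiples of $\varepsilon/4$ in $[0,1/\varepsilon]$. The total failure probability is at most $\alpha$. Since $D_\gamma$ is nonincreasing and 1-Lipschitz in $\gamma$, rounding $\gamma$ down to this grid costs at most another $\varepsilon/4$. This proves (5) for $\gamma\le1/\varepsilon$. For larger $\gamma$, the right side of (5) exceeds one.

Every $f$ satisfies $\widetilde P_xf\le\gamma\widetilde P_{x'}f+D_\gamma(\widetilde P_x\|\widetilde P_{x'})$. Together with (5), this gives
$$
\widetilde P_{x'}f\ge\frac{\widetilde P_xf-\varepsilon-D_\gamma(P_x\|P_{x'})}{\gamma}-\varepsilon\qquad\text{for all }\gamma>0.
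$$
Now (6) follows from (1).

For fixed $f$, the mean of $\widetilde P_xf$ is within $\varepsilon/4$ of $P_xf$. The probability that some $x$ has a further deviation exceeding $\varepsilon/2$ is at most $2|\mathcal X|e^{-J\varepsilon^2/2}\le\alpha$. ∎

### A.9 Proof of Corollary 9

Apply Theorem 8 with $R=n+2$ and $|\mathcal X|\le(|\Omega|+1)^n$.

For the last claim we recall the argument of [3]. Strings $x,x'$ at Levenshtein distance at most $r$ have a common subsequence $w$ obtained by deleting at most $r$ symbols from each. On the event that RS-Del deletes those symbols, its output has law $P_w$. Hence both $P_x$ and $P_{x'}$ dominate $p^rP_w$, and $D_1(P_x\|P_{x'})\le1-p^r$. Use (5) with $\gamma=1$. ∎

## B Finite precision

Suppose the oracle returns rationals of polynomial bit length, as it does for an HMM with rational parameters. Then Theorems 6 and 8 and Corollary 9 also hold when time is measured in bit operations. In this appendix, "poly" includes dependence on that bit length and on $\ell$.

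There are at most $V2^\ell$ variables $U_{v,y}=e^{-\xi_{v,y}}$. With probability at least $1-\delta$, all of them lie in $[2^{-t},1-2^{-t}]$, where $t=\ell+\lceil\log_2(2V/\delta)\rceil$. On this event every weight is at most $2^{tV}$, by (4). The thinning map
$$
(b,U)\mapsto\frac bU\,\psi\Big(\log\frac{\min\{b,\beta\}}{\beta U}\Big)^2
$$
vanishes for $b<\beta U$, so its Lipschitz constant in this range is $2^{\mathrm{poly}}$. Each $\rho_v$ is also at most $2^{\mathrm{poly}}$. One level of the tree therefore multiplies absolute errors by at most $2^{\mathrm{poly}}$, and polynomially many bits give error at most $\delta/B$ in every root weight.

Discard a candidate whenever its computed weight does not exceed the current error bound. This at most doubles that bound, and keeps every computed list inside the exact list. If the exact run does not abort, neither does the rounded run, and their root weights differ by at most $\delta$ in $\ell_1$. Thus (12) holds with $5\delta$ in place of $\delta$, and rescaling $\delta$ gives the claim. The exact output law in Theorem 7 is asserted only in the arithmetic model.
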